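\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\sgrad}{s\cdot\nabla_r}

\title{On a short convergence proof for preconditioned Richardson iterations in anisotropic radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
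D\"olz, Palii and Schlottbom introduced a Richardson iteration with subspace correction for the even-parity radiative transfer equation. For uniformly absorbing media with bounded coefficients and Henyey--Greenstein scattering with $0\le g<1$, they showed that its contraction factor in the energy norm is at most the scattering ratio $c$, even if the preconditioner is replaced by finitely many inner Richardson steps. We give a simpler proof of this result. We complete a square once and evaluate the resulting identity at three points. The first and the last inner step each contribute a factor $c$ to the squared error, and the steps in between lose nothing. The Neumann series for the inexact preconditioner and the spectral analysis of the iteration are no longer needed. One argument covers the continuous problem, its conforming discretizations, and exact as well as inexact preconditioning.
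\end{abstract}

\noindent\textbf{Key words.} radiative transfer, even-parity equation, inner-outer iteration, energy estimate

\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N22, 65N30

\section{Introduction}
The intensity $u(s,r)$ of radiation at a point $r$ of a bounded convex domain $R\subset\mathbb{R}^d$, $d\le3$, travelling in a direction $s$ on the unit sphere $S\subset\mathbb{R}^3$, obeys
\begin{align}
\sgrad u+\sigma_t u&=\sigma_s\int_S k(s\cdot s')u(s',r)\,ds'+q &&\text{in } S\times R,\label{eq:rte}\\
u&=f &&\text{where } r\in\partial R,\ s\cdot\nu(r)<0.\label{eq:bc}
\end{align}
Here $\nu$ is the outer normal, $\sigma_t=\sigma_a+\sigma_s$ is the sum of the absorption and scattering rates, and
\[
k(s\cdot s')=\frac{1}{4\pi}\,\frac{1-g^2}{(1-2g\,s\cdot s'+g^2)^{3/2}},\qquad 0\le g<1,
\]
is the Henyey--Greenstein phase function. The rates are bounded and nonnegative, and $\sigma_a$ is bounded away from zero, so that $c=\|\sigma_s/\sigma_t\|_\infty<1$.

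D\"olz, Palii and Schlottbom \cite{DPS} compute the even part of $u$ by a preconditioned Richardson iteration with subspace correction. Their main theoretical result is that every step multiplies the energy norm of the error by at most $c$, whatever the mesh, the correction space and the number of inner iterations. It is stated in \cite[Lemmas 3.2, 3.3 and 5.5]{DPS}, in the numbering of the arXiv version. The subject of this note is a simpler proof.

\subsection{Related work}
The even-parity equation has the form $(\E-\K^+)u^+=\ell$; see \cite{ES}. In \cite{DPS} the preconditioner is either $\E^{-1}$ or an approximation $\cP_1^l$ given by $l$ inner steps with a simpler operator $\E_0$. The convergence proof there has four stages.
\begin{enumerate}
\item The operators $\E-\K^+$, $\E$ and $\E_0$ are compared.
\item $\cP_1^l$ is written as a truncated Neumann series. Its terms are shown to be symmetric and nonnegative, and the full series is shown to converge to $\E^{-1}$.
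\item The resulting bounds are inverted in order to compare $(\cP_1^l)^{-1}$ with $\E-\K^+$.
\item The error is expanded in eigenfunctions of the preconditioned operator. In infinite dimensions, a complete eigensystem is assumed at this point.
\end{enumerate}
For isotropic scattering and exact solves, the rate $c$ goes back to Palii and Schlottbom \cite[Lemma 3.5]{PS}, who use an operator square root and a bound on the spectrum in place of the last stage. Bardin and Schlottbom \cite{BS} obtain the rate $c$ for a different iteration, with residuals measured in a weighted $L^2$-norm. Schlottbom \cite{S1,S2} has recently proved rates below $c$ for particular correction spaces, again for isotropic scattering and exact solves. For inner-outer iterations with positive definite matrices in general, see \cite{Cao,CMP}.

Our argument uses ideas from optimization. Descent by means of a majorizing function is the principle of majorization--minimization \cite{LHY}. Testing such a function on the segment from the iterate to the solution is a technique of Nesterov \cite{Nes}; see also \cite{Mai}. Rates that are a product of two factors are familiar from alternating minimization \cite{Both}. The closest work in radiative transfer is \cite[(2.14) and Remark 2.8]{S2}, where diffusion synthetic acceleration is interpreted as alternating minimization. The energy used there corresponds to the first two terms of our identity \eqref{eq:square}.

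\subsection{Approach and contribution}
We keep the first stage, whose short proof is included, and replace the other three by one identity. Let $e_0,\dots,e_l$ be the errors during the inner iteration. Completing a square shows that $e_j$ minimizes an explicit quadratic function, with minimal value $m_j$. Inserting the points $ce_0$, $e_j$ and $e_l/c$ gives, for $c>0$,
\[
c\,\|e_0\|^2\ \ge\ m_1\ \ge\ \dots\ \ge\ m_l\ \ge\ c^{-1}\|e_l\|^2
\]
in the energy norm, and this is the desired estimate.

The proof needs no formula for $\cP_1^l$, and it does not use that $\cP_1^l$ is symmetric, positive or invertible. No eigenvectors or square roots of the iteration operator occur, so finite and infinite dimensions are treated alike. The only spectral information is the classical list of eigenvalues of the scattering operator, which enters the first stage.

The assumptions, the norm and the constant are those of \cite{DPS}. As in the convergence statements of that paper, the operators $\E$, $\K^+$ and $\E_0^{-1}$ are applied exactly. Matrix compression, computational cost and the better rates observed numerically in \cite{DPS} are separate questions and are not treated here.

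\subsection{Outline}
Section~\ref{sec:prelim} sets up the problem and compares the three operators. Section~\ref{sec:iteration} contains the convergence theorem and its proof. Section~\ref{sec:discrete} translates the theorem to matrices, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We work in the variational framework of \cite{DPS,ES}, written so that it includes the Galerkin approximations.

\subsection{Function spaces}
Let $D=S\times R$, and let $(\cdot,\cdot)$ be the inner product of the real space $\VV=L^2(D)$. With $\partial D_-$ the inflow boundary in \eqref{eq:bc}, let $\WW$ be the Hilbert space of all $w\in\VV$ for which
\[
\|w\|_\WW^2=\|w\|_\VV^2+\|\sgrad w\|_\VV^2+(|s\cdot\nu|w,w)_{\partial D_-}
\]
is finite. Superscripts $+$ and $-$ mark the subspaces of functions that are even and odd in $s$. Throughout, either
\[
\XX=\WW^+,\quad \YY=\VV^-,
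\]
or $\XX\subset\WW^+$ and $\YY\subset\VV^-$ are arbitrary finite-dimensional subspaces.

Inequalities between symmetric operators from a space to its dual refer to their quadratic forms. For $\Q\ge0$ we write $\|v\|_\Q^2=\langle\Q v,v\rangle$; in general $\|\cdot\|_\Q$ is only a seminorm.

\subsection{Optical parameters and data}\label{sec:ass}
We assume $0\le g<1$ and $\sigma_a,\sigma_s\in L^\infty(R)$ with $\sigma_s\ge0$ and $\sigma_a\ge\gamma$ for a constant $\gamma>0$. The data satisfy $q\in\VV$ and $|s\cdot\nu|^{1/2}f\in L^2(\partial D_-)$.

\subsection{The scattering operator}
Let $(\cS v)(s)=\int_Sk(s\cdot s')v(s')\,ds'$. Its kernel is the Poisson kernel of the unit ball at the point $gs$. Hence, if $H$ is a harmonic polynomial that is homogeneous of degree $p$, Poisson's formula gives $(\cS H)(s)=H(gs)=g^pH(s)$. The space $L^2(S)$ has an orthonormal basis of such spherical harmonics \cite[Chapter 5]{ABR}, and the odd ones have degree $p\ge1$. Therefore
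\begin{equation}\label{eq:S}
0\le\cS\le I\quad\text{on }L^2(S),\qquad 0\le\cS\le gI\quad\text{on odd functions}.
\end{equation}

\subsection{Even-parity formulation}
Define $\A:\XX\to\YY'$ and $\R:\XX\to\XX'$ by
\[
\langle\A w,y\rangle=(\sgrad w,y),\qquad \langle\R w,v\rangle=2(|s\cdot\nu|w,v)_{\partial D_-}.
\]
The forms $(\sigma_tw,v)$ and $(\sigma_s\cS w,v)$ define symmetric operators $\M^+,\K^+:\XX\to\XX'$ and $\M^-,\K^-:\YY\to\YY'$. Applying \eqref{eq:S} for fixed $r$, using $0\le\sigma_s\le c\sigma_t$ and integrating over $R$, we get
\begin{equation}\label{eq:MK}
0\le\K^+\le c\M^+,\qquad (1-cg)\M^-\le\M^--\K^-\le\M^-.
\end{equation}
In particular, $\M^--\K^-$ is coercive, and we may set
\begin{align*}
\E&=\R+\M^++\A'(\M^--\K^-)^{-1}\A,\qquad \B=\E-\K^+,\\
\E_0&=\R+\M^++(1-cg)^{-1}\A'(\M^-)^{-1}\A.
\end{align*}
The even-parity problem for \eqref{eq:rte}--\eqref{eq:bc} asks for $u^+\in\XX$ with
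\begin{equation}\label{eq:ep}
\B u^+=\ell,\qquad \ell=\ell^++\A'(\M^--\K^-)^{-1}\ell^-,
\end{equation}
where $\ell^+(v)=(q,v)+2(|s\cdot\nu|f,v)_{\partial D_-}$ and $\ell^-(y)=(q,y)$. The following comparison is the part of the argument that we share with \cite{DPS}.

\begin{lemma}\label{lem:chain}
The operators $\B$, $\E$ and $\E_0$ satisfy
\begin{equation}\label{eq:chain}
0\le(1-c)\E_0\le\B\le\E\le\E_0.
\end{equation}
\end{lemma}
\begin{proof}
Inversion reverses the order of symmetric coercive operators, because $\langle b,\Q^{-1}b\rangle=\max_y\big(2\langle b,y\rangle-\|y\|_\Q^2\big)$. Thus \eqref{eq:MK} gives
\[
(\M^-)^{-1}\le(\M^--\K^-)^{-1}\le(1-cg)^{-1}(\M^-)^{-1}.
\]
It follows that $\B\le\E\le\E_0$ and, since $1-c\le1-cg$,
\[
\B\ge\R+(1-c)\M^++\A'(\M^-)^{-1}\A\ge(1-c)\E_0\ge0.\qedhere
\]
\end{proof}

The operator $\E_0$ is bounded and coercive. For $\XX=\WW^+$ this follows by comparing $\|w\|_{\E_0}^2$ with $\|w\|_\WW^2$ term by term, and in finite dimensions it follows from $\E_0\ge\M^+$. By \eqref{eq:chain}, $\B$ and $\E$ are bounded and coercive too. So \eqref{eq:ep} and all steps of the iteration below are uniquely solvable by the Lax--Milgram lemma.

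\section{Iteration for the even-parity problem}\label{sec:iteration}
Fix a closed subspace $\XX_N\subset\XX$. The method of \cite{DPS} passes from $u_n^+\in\XX$ to $u_{n+1}^+$ as follows.

\medskip\noindent
\textbf{Step (i).} With the residual $b=\B u_n^+-\ell$, set $u_{n+1/2}^+=u_n^+-\cP_1b$.

\medskip\noindent
\textbf{Step (ii).} Set $u_{n+1}^+=u_{n+1/2}^++w_n$, where $w_n\in\XX_N$ solves
\begin{equation}\label{eq:corr}
\langle\B w_n,v\rangle=\langle\ell-\B u_{n+1/2}^+,v\rangle\qquad\text{for all }v\in\XX_N.
\end{equation}

\noindent
The exact preconditioner is $\cP_1=\E^{-1}$. The inexact one is $\cP_1=\cP_1^l$, where $\cP_1^lb=z_l$ and
\begin{equation}\label{eq:inner}
z_0=0,\qquad z_j=z_{j-1}-\E_0^{-1}(\E z_{j-1}-b),\quad 1\le j\le l.
\end{equation}
The choice $l=1$ gives $\cP_1=\E_0^{-1}$. The next lemma handles all of these cases.

\begin{lemma}\label{lem:main}
Let $\B,\E,\E_0:\XX\to\XX'$ be any symmetric operators that satisfy \eqref{eq:chain} for some $c\in[0,1)$. Let $l\ge1$, and suppose that $e_0,\dots,e_l\in\XX$ satisfy
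\begin{equation}\label{eq:rec}
\E_0e_j=(\E-\B)e_0+(\E_0-\E)e_{j-1},\qquad 1\le j\le l.
\end{equation}
Then $\|e_l\|_\B\le c\,\|e_0\|_\B$.
\end{lemma}
\begin{proof}
We may assume $c>0$, since \eqref{eq:chain} with $c=0$ implies \eqref{eq:chain} for every $c\in(0,1)$. For $1\le j\le l$ there is a number $m_j$ such that
\begin{equation}\label{eq:square}
\|v\|_\B^2+\|v-e_0\|_{\E-\B}^2+\|v-e_{j-1}\|_{\E_0-\E}^2=m_j+\|v-e_j\|_{\E_0}^2\qquad\text{for all }v\in\XX.
\end{equation}
Indeed, the terms quadratic in $v$ agree on both sides, and the linear terms agree by \eqref{eq:rec}. All squares in \eqref{eq:square} are nonnegative by \eqref{eq:chain}. We make three choices of $v$.

Take $v=ce_0$ and $j=1$. Since $(1-c)(\E_0-\B)\le c\B$ by \eqref{eq:chain},
\begin{equation}\label{eq:first}
m_1\le c^2\|e_0\|_\B^2+(1-c)^2\|e_0\|_{\E_0-\B}^2\le c\,\|e_0\|_\B^2.
\end{equation}
For $1\le j<l$, take $v=e_j$ in the identities with indices $j+1$ and $j$. This gives
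\begin{equation}\label{eq:middle}
m_{j+1}\le\|e_j\|_\B^2+\|e_j-e_0\|_{\E-\B}^2\le m_j.
\end{equation}
Finally, take $v=e_l/c$ and $j=l$, and multiply by $c^2$. Since $(1-c)\E_0\le\B$,
\begin{equation}\label{eq:last}
\|e_l\|_\B^2\le c^2m_l+(1-c)^2\|e_l\|_{\E_0}^2\le c^2m_l+(1-c)\|e_l\|_\B^2.
\end{equation}
Hence $\|e_l\|_\B^2\le c\,m_l\le c\,m_1\le c^2\|e_0\|_\B^2$.
\end{proof}

\begin{theorem}[D\"olz, Palii and Schlottbom]\label{thm:main}
Let the assumptions of Section~\ref{sec:ass} hold, let $\XX_N\subset\XX$ be closed, and let $u_0^+\in\XX$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\cP_1=\E^{-1}$, or $\cP_1=\cP_1^l$ with any $l\ge1$, then
\begin{equation}\label{eq:rate}
\|u^+-u_{n+1}^+\|_{\E-\K^+}\le c\,\|u^+-u_n^+\|_{\E-\K^+}\qquad\text{for all }n\ge0,
\end{equation}
where $c=\|\sigma_s/\sigma_t\|_\infty$.
\item[(b)] If $\cP_1=\Q^{-1}$, where $\Q$ is symmetric and $\beta\Q\le\E-\K^+\le\Q$ for some $0<\beta\le1$, then \eqref{eq:rate} holds with $1-\beta$ in place of $c$.
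\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:corr}, $w_n$ is the $\B$-orthogonal projection of $u^+-u_{n+1/2}^+$ onto $\XX_N$. Step~(ii) therefore does not increase the error, and it suffices to estimate Step~(i). Put $e_0=u_n^+-u^+$, so that $b=\B e_0$.

For $\cP_1=\cP_1^l$, put $e_j=e_0-z_j$. Then \eqref{eq:inner} reads $\E_0(e_j-e_{j-1})=\E(e_0-e_{j-1})-\B e_0$, which is \eqref{eq:rec}. Since $e_l=u_{n+1/2}^+-u^+$, Lemmas~\ref{lem:chain} and~\ref{lem:main} give the claim.

In case (b), the error $e_1=u_{n+1/2}^+-u^+$ satisfies $\Q e_1=(\Q-\B)e_0$. Apply Lemma~\ref{lem:main} with $l=1$ and with $\Q,\Q,1-\beta$ in place of $\E,\E_0,c$. The remaining case $\cP_1=\E^{-1}$ is (b) with $\beta=1-c$, because $(1-c)\E\le\B\le\E$ by \eqref{eq:chain}.
\end{proof}

Part (a) contains the rates of \cite[Lemmas 3.3 and 5.5]{DPS}. Part (b) is \cite[Lemma 3.2]{DPS}, where the hypothesis on $\beta$ is expressed through the eigenvalues of a complete eigensystem. The following two remarks are not needed for the theorem.

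\begin{remark}
Part (b) also covers the higher-order preconditioners of \cite[Remark 3.4]{DPS}. Let $\XX=\WW^+$ and $\YY=\VV^-$. Choose $N^+\ge-1$ and $N^-\ge0$, and put $\theta_\pm=cg^{N^\pm+1}$. Let $\widetilde\K^\pm$ arise from $\K^\pm$ by discarding the spherical harmonics of degree above $N^\pm$. On the retained degrees the two operators agree, and on the discarded ones $0\le\K^\pm\le\theta_\pm\M^\pm$. Hence
\[
(1-\theta_\pm)(\M^\pm-\widetilde\K^\pm)\le\M^\pm-\K^\pm\le\M^\pm-\widetilde\K^\pm.
\]
Inverting the inequalities for the odd part as in Lemma~\ref{lem:chain}, we see that
\[
\Q=\R+\M^+-\widetilde\K^++(1-\theta_-)^{-1}\A'(\M^--\widetilde\K^-)^{-1}\A
\]
satisfies the hypothesis of (b) with $1-\beta=\max(\theta_+,\theta_-)=cg^{\min(N^+,N^-)+1}$.
\end{remark}

\begin{remark}\label{rem:cg}
The proof also admits nonlinear inner solvers. Let $z_*=\E^{-1}b$, and let $\tilde z\in\XX$ be any element with $\|\tilde z-z_*\|_\E\le\|z_1-z_*\|_\E$. Then \eqref{eq:rate} remains true if $\cP_1b$ is replaced by $\tilde z-\E_0^{-1}(\E\tilde z-b)$. To see this, put $J(v)=\|v\|_\B^2+\|v-e_0\|_{\E-\B}^2$. Expanding the squares shows that $J(e_0-z)-\|z-z_*\|_\E^2$ does not depend on $z$. The constant $\tilde m$ in \eqref{eq:square} for the step that starts from $\tilde z$ thus satisfies
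\[
\tilde m\le J(e_0-\tilde z)\le J(e_1)\le m_1.
\]
This replaces \eqref{eq:middle}, while \eqref{eq:first} and \eqref{eq:last} apply as before. For example, $\tilde z$ may result from one or more conjugate gradient steps for $\E z=b$, preconditioned by $\E_0$ and started at zero. These minimize the $\E$-norm of the error over a space that contains $z_1$.
\end{remark}

\section{Discrete iteration}\label{sec:discrete}
Take for $\XX$ and $\YY$ the finite element spaces of \cite[Section 4]{DPS}, or any other finite-dimensional subspaces, and choose bases. We write the matrices of the operators in bold. Then
\[
\mathbf E=\mathbf R+\mathbf M^++\mathbf A^{\top}(\mathbf M^--\mathbf K^-)^{-1}\mathbf A,\qquad
\mathbf E_0=\mathbf R+\mathbf M^++(1-cg)^{-1}\mathbf A^{\top}(\mathbf M^-)^{-1}\mathbf A
\]
are the matrices used in \cite[Section 5]{DPS}. Let $\mathbf P_G$ represent the $\B$-orthogonal projection onto $\XX_N$. Steps (i) and (ii) multiply the error by $\mathbf I-\mathbf P_1(\mathbf E-\mathbf K^+)$ and $\mathbf I-\mathbf P_G$, respectively. Since the initial error in Theorem~\ref{thm:main} is arbitrary,
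\[
\eta=\big\|(\mathbf I-\mathbf P_G)\big(\mathbf I-\mathbf P_1(\mathbf E-\mathbf K^+)\big)\big\|_{\mathbf E-\mathbf K^+}\le c
\]
for $\mathbf P_1=\mathbf E^{-1}$ and for $\mathbf P_1=\mathbf P_1^l$ with any $l\ge1$. This is the mesh-independent bound of \cite[Section 5]{DPS}, including Lemma 5.5 there.

\section{Conclusions}\label{sec:concl}
The contraction estimate of \cite{DPS} follows from the ordering \eqref{eq:chain} and the identity \eqref{eq:square}. The proof also shows why the bound does not depend on the number of inner steps. The whole gain is accounted for by the first step and the last step, which coincide when $l=1$. The other steps only have to avoid increasing the energy norm of the inner error.

\begin{thebibliography}{99}
\bibitem{ABR} S.~Axler, P.~Bourdon, and W.~Ramey, \emph{Harmonic Function Theory}, 2nd ed., Springer, New York, 2001.

\bibitem{BS} R.~Bardin and M.~Schlottbom, \emph{On accelerated iterative schemes for anisotropic radiative transfer using residual minimization}, arXiv:2407.13356.

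\bibitem{Both} J.~W.~Both, \emph{On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces}, arXiv:1911.00404.

\bibitem{Cao} Z.-H.~Cao, \emph{Convergence of block two-stage iterative methods for symmetric positive definite systems}, Numer. Math., 90 (2001), pp.~47--63.

\bibitem{CMP} M.~J.~Castel, V.~Migall\'on, and J.~Penad\'es, \emph{On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning}, Electron. Trans. Numer. Anal., 12 (2001), pp.~88--112.

\bibitem{DPS} J.~D\"olz, O.~Palii, and M.~Schlottbom, \emph{On robustly convergent and efficient iterative methods for anisotropic radiative transfer}, J. Sci. Comput., 90 (2022), article 94; arXiv:2102.09038.

\bibitem{ES} H.~Egger and M.~Schlottbom, \emph{A mixed variational framework for the radiative transfer equation}, Math. Models Methods Appl. Sci., 22 (2012), 1150014.

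\bibitem{LHY} K.~Lange, D.~R.~Hunter, and I.~Yang, \emph{Optimization transfer using surrogate objective functions}, J. Comput. Graph. Statist., 9 (2000), pp.~1--20.

\bibitem{Mai} J.~Mairal, \emph{Incremental majorization-minimization optimization with application to large-scale machine learning}, SIAM J. Optim., 25 (2015), pp.~829--855.

\bibitem{Nes} Yu.~Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program., 140 (2013), pp.~125--161.

\bibitem{PS} O.~Palii and M.~Schlottbom, \emph{On a convergent DSA preconditioned source iteration for a DGFEM method for radiative transfer}, arXiv:1907.07399.

\bibitem{S1} M.~Schlottbom, \emph{Uniform convergence of diffusion synthetic acceleration for heterogeneous slab transport}, arXiv:2609.31346.

\bibitem{S2} M.~Schlottbom, \emph{Convergence of diffusion synthetic acceleration in several space dimensions}, arXiv:2612.40690.
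\end{thebibliography}
\end{document}
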